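# Noise Reduction for Coin Flipping: Beating the Majority Protocol with One Honest Party

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ parties want to flip a common coin in $r$ rounds, and all but one of them may cheat. The 1985 majority protocol of Awerbuch, Blum, Chor, Goldwasser and Micali limits the bias to $O(n/\sqrt r)$. Better protocols are known for very few parties, but for many parties it has remained open whether this bound can be improved. We show that it can. Under standard cryptographic assumptions, we construct a polynomial-time protocol with bias $O(n^{3/4}\log^{5/4}r/\sqrt r)$ against any $n-1$ malicious parties. In particular, any constant bias is attainable in $\widetilde O(n^{3/2})$ rounds, where majority needs order $n^2$. Our main tool is *noise reduction*, a technique from differential privacy in which a secret is released with progressively less noise and the privacy loss is determined by the point at which the release stops. We release coins in this way to a hierarchy of committees, so that what an adversary knows about a coin when it cancels it is at most proportional to the number of parties it must sacrifice.

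## 1 Introduction

Coin flipping is a basic test of what mutually distrustful parties can achieve without an honest majority. The honest parties must output a common, nearly uniform bit, even if the others stop participating as soon as they dislike what they see. Cleve [1986] showed that every $r$-round protocol can be biased by $\Omega(1/r)$. Moran et al. [2009] matched this for two parties, and Haitner and Tsfadia [2017] nearly matched it for three. Further improvements require many honest parties [Beimel et al., 2010; Alon and Omri, 2016; Cohen et al., 2021], at most $\frac12\log\log r$ parties in total [Buchbinder et al., 2017], or a different model with timing assumptions [Ball et al., 2026].

For many parties and an unrestricted number of corruptions, the best known approach is still that of Awerbuch et al. [1985]. The parties jointly flip $\Theta(r)$ coins and output their majority. A cheater can cancel a coin after seeing it, but is then expelled. The adversary can therefore move the sum by about $n$, which gives bias $\Theta(n/\sqrt r)$.

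Buchbinder et al. [2017, Section 1.5] list the lack of any improvement in this regime among their open problems. Beimel et al. [2018] proved a lower bound of $\widetilde\Omega(1/\sqrt r)$ for $n\ge r^{\Omega(1)}$. Majority thus has essentially the right dependence on $r$, and the remaining question is whether its factor of $n$ is necessary.

**Contributions and paper outline.** We show that it is not. Our main result, Theorem 5.2, is an efficient protocol with bias
$$O\!\left(\frac{n^{3/4}\log^{5/4}r}{\sqrt r}\right)$$
against $n-1$ malicious parties. This improves on majority whenever $n\gg\log^5 r$.

Our starting point is the Brownian mechanism of Whitehouse et al. [2022]. It releases a secret with decreasing noise, and its privacy loss at an adaptively chosen stopping point depends only on the last release. In Section 3, we release a coin in this fashion to a hierarchy of committees. For a parameter $R$, an adversary that interrupts level $k$ can predict the coin with advantage only $\widetilde O(2^k/\sqrt R)$. To cancel the coin, it must also destroy the earlier levels, which costs more than $2^{k-1}$ parties. Wherever it stops, it gains $\widetilde O(1/\sqrt R)$ per party.

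In Section 4, we estimate interrupted coins from the surviving committees. The committees' values are themselves secrets whose opening can be attacked, so we open them recursively by the same method. We keep a separate estimate of the sum of the coins for each *pair* of parties. For pairs containing an honest party, the error is $\widetilde O(n/\sqrt R+\sqrt{nR})$, which is $\widetilde O(n^{3/4})$ when $R\approx\sqrt n$. In Section 5, a min–max rule extracts an accurate estimate without knowing who is honest.

Several ingredients have precedents. Gradual disclosure through slightly biased coins goes back to Luby et al. [1983] and Beaver and Goldwasser [1989]. Dealing noisy backup values to subsets before opening a coin is the approach of Haitner and Tsfadia [2017] and Buchbinder et al. [2017], whose protocols are the closest to ours. They protect every subset, whereas we use polynomially many. Pairwise cross-checks are familiar from verifiable secret sharing [Ben-Or et al., 1988]. Differential privacy was used by Beimel et al. [2018] to *attack* coin-flipping protocols.

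## 2 Preliminaries

**Coin flipping and bias.** There are $n\ge2$ parties in a synchronous network with broadcast. Both $n$ and $r$ are polynomially bounded in a security parameter. The adversary runs in polynomial time and statically corrupts at most $n-1$ parties, which may behave arbitrarily. It is rushing: in each round it sees the honest messages before sending its own. A *sign* is an element of $\{-1,1\}$.

**Definition 2.1 (Bias).** A protocol is a *coin-flipping protocol with bias $\beta$* if the following hold. When all parties are honest, they output a common uniform sign. Against any adversary, the honest parties output a common sign $\mathsf{out}$ with $|\mathbb P(\mathsf{out}=1)-1/2|\le\beta$. Both requirements allow an error negligible in the security parameter.

**Identifiable abort and the dealer model.** In an ideal evaluation *with identifiable abort*, the adversary receives the corrupted parties' outputs first. It then either lets all honest parties receive theirs, or names a corrupted party, whose identity all honest parties receive instead.

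**Assumption 2.2.** One-way functions exist, and there is a constant $\rho$ such that every polynomial-time randomized multiparty function can be securely evaluated with identifiable abort, against any number of corruptions, in $\rho$ rounds.

This holds without setup under standard assumptions, with $\rho=4$ [Ciampi et al., 2022]. Constant-round secure evaluation also underlies the protocols of Beimel et al. [2010] and Buchbinder et al. [2017]. It lets us work in the following model.

**Definition 2.3 (Dealer Model).** There is a public set $A$ of *active* parties, initially $[n]$. A *register* contains a sign and has a public nonempty set of *holders*. It is *readable* while all its holders are active.

A protocol is a sequence of *calls*, each chosen from the public history. A call is an efficient randomized computation that may read readable registers, create registers with active holders, and publish values. The adversary is first shown the published values and the contents of those new registers whose holders are all corrupted. It then either lets the call complete or *aborts* it by naming an active corrupted party. After an abort, that party leaves $A$, and the call's registers and published values are discarded.

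**Proposition 2.4.** *Under Assumption 2.2, a dealer-model protocol with at most $Q$ calls can be implemented in $\rho Q$ rounds. For every efficient adversary against the implementation, some dealer-model adversary induces the same distribution of honest outputs, up to negligible error.*

This reduction is standard, and we include a proof in Appendix B. The rest of our analysis allows computationally unbounded adversaries.

**Background on noise reduction.** Noise reduction was developed by Koufogiannis et al. [2017] and Ligett et al. [2017]. The Brownian mechanism of Whitehouse et al. [2022] releases $x+B_{t_1},x+B_{t_2},\dots$, where $B$ is a Brownian motion and the times $t_1\ge t_2\ge\cdots$ are chosen adaptively. Their analysis has two steps. First, the likelihood ratio of the stopped interaction is a function of the last iterate alone. Second, a bound on this ratio that holds at all times gives an *ex-post* guarantee, whose strength depends on where the interaction actually stopped. We use both steps, with a random walk in place of Brownian motion so that its increments can be stored by different committees.

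## 3 Noise Reduction Across Committees

Fix an integer $\Lambda\ge2\log_2n$ and a power of two $R\ge4$. Set
$$K:=\lceil\tfrac12\log_2R\rceil,\qquad D:=\lceil\log_2n\rceil,\qquad R_k:=2^kR,\qquad a_k:=2/R_k\quad(0\le k\le K).$$
A *pair* is a set $\{i,j\}\subseteq[n]$, where we allow $i=j$. We need committees such that every surviving pair lies in an intact committee after $s$ expulsions. These are cover-free families, and the usual construction from codes suffices [Kautz and Singleton, 1964; Porat and Rothschild, 2008].

**Lemma 3.1.** *For every integer $s\ge1$, one can construct in time $\mathrm{poly}(n,s,\Lambda)$ a list of $288s^3\Lambda$ subsets of $[n]$ with the following property. For every pair $p$ and every $S\subseteq[n]\setminus p$ with $|S|\le s$, some set $T$ in the list satisfies $p\subseteq T$ and $T\cap S=\emptyset$.*

Let $\mathcal F_k$ be this list for $s=2^k$. We call its entries *committees*.

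**Definition 3.2 (Hints).** The *level-$k$ hints* about a sign $x$ are signs $b(x,k,T,i)$, for $T\in\mathcal F_k$ and $i\in[R_k]$, each with conditional mean $a_kx$. Given $x$, all hints at all levels are independent.

Individual hints become weaker as $k$ grows, but their number grows faster. With $\alpha_k:=\operatorname{artanh}a_k$, define
$$\ell_k:=\sum_{j\le k}\alpha_j\sum_{T\in\mathcal F_j}\sum_{i\le R_j}b(x,j,T,i),\qquad V_k:=\sum_{j\le k}|\mathcal F_j|R_j\alpha_j^2 .$$
The iterate $\ell_k/V_k$ plays the role of $x+B_{1/V_k}$. Its noise variance falls by a factor of about four per level.

**Lemma 3.3 (Ex-Post Leakage).** *Let $x$ be a random sign with mean $m\in(-1,1)$.*

1. *Suppose an observer is shown the levels in order and stops after an adaptively chosen level $\tau$. Let $\mathcal H$ consist of the hints shown, together with anything computed from them and from independent randomness. Then*
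$$\mathbb E[x\mid\mathcal H]=\tanh(\operatorname{artanh}m+\ell_\tau),\qquad\text{and so}\qquad|\mathbb E[x\mid\mathcal H]|\le|m|+\min\{1,|\ell_\tau|\}.$$
2. *With probability at least $1-2(K+1)e^{-\Lambda}$, simultaneously for all $k\le K$,*
$$\min\{1,|\ell_k|\}\le 97\cdot2^k\Lambda/\sqrt R.$$

We prove both lemmas in Appendix C. The leakage at level $k$ and the number of expulsions that level $k$ survives are both proportional to $2^k$. The ex-post form of the bound is essential, since the worst-case bound over all levels is vacuous.

## 4 Opening Secret Signs in the Presence of Aborts

A *batch* $\mathbf x=(x_p)$ assigns a readable register to every active pair $p$, and several pairs may share a register. We use the same symbol for a register and its content. There are two kinds of call on a batch.

- $\mathsf{Deal}_k$ draws the level-$k$ hints about each *distinct* register $x$ in the batch, independently across registers. It stores $b(x,k,T,i)$ in a new register held by $T\cap A$, or drops it if this set is empty.
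- $\mathsf{Publish}$ publishes the contents of all registers in the batch.

The following procedure returns a public estimate $y_p$ of $x_p$ for every pair that is still active.

> **Algorithm 1: $\mathsf{Release}(\mathbf x,e)$**
>
> **Require:** a batch $\mathbf x$ and a depth $e\in\{0,\dots,D\}$.
>
> 1. Set $A_0:=A$ and $\kappa:=0$.
> 2. If $e<D$, then for $k=0,\dots,K$, call $\mathsf{Deal}_k$. If it aborts, go to Step 4. Otherwise set $\kappa:=k+1$.
> 3. Call $\mathsf{Publish}$. If it completes, return $y_p:=x_p$ for all $p$.
> 4. Set $u:=0$ and $y_p:=0$ for all $p$. While $u<1$:
>    - (a) Set $S:=A_0\setminus A$ and $k:=\lceil\log_2|S|\rceil$. If $k\ge\kappa$, exit the loop.
>    - (b) Let $i$ be one more than the number of earlier iterations of this loop with the same $k$. For each active pair $p$, let $T_p$ be the first committee in $\mathcal F_k$ that contains $p$ and avoids $S$. Set $x'_p:=b(x_p,k,T_p,i)$.
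>    - (c) Run $\mathbf y':=\mathsf{Release}(\mathbf x',e+1)$. Add $y'_p/2$ to $y_p$ for each active pair $p$, and add $1/R_k$ to $u$.
> 5. Return $(y_p)$.

The set $A$ is global, and all other variables are local. The variable $\kappa$ counts the levels delivered. Half of a level-$k$ hint has mean $x_p/R_k$, so $u$ is the fraction of $x_p$ accounted for so far. As more parties leave, the loop moves to sturdier levels and keeps its progress. It gives up when it needs a level that was never delivered.

> **Algorithm 2: $\mathsf{PairwiseSums}(L)$**
>
> 1. For $t=1,\dots,L$:
>    - (a) Make a call that stores a fresh uniform sign $z_t$ in a register held by $A$. Repeat until such a call completes.
>    - (b) Assign $z_t$ to every active pair. Run $\mathsf{Release}$ on this batch at depth $0$ to obtain $(y^{(t)}_p)$.
> 2. Return $Y_p:=\sum_ty^{(t)}_p$ for every pair $p$ that is still active.

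The adversary is shown nothing in Step 1(a), so $z_1,\dots,z_L$ are independent and uniform whatever it does. Write $Z:=\sum_tz_t$. This sum includes the coins that the adversary later cancels.

The invocations of $\mathsf{Release}$ form a forest with $L$ roots. For an invocation $v$, let $e(v)$ be its depth and $\kappa_v$ its final value of $\kappa$. Let $s_v$ be the number of parties expelled while it runs, including during its descendants. Call $v$ *interrupted* if it reaches Step 4. Let $u_v$ be the final value of $u$ if $v$ is interrupted, and set $u_v:=1$ otherwise.

**Lemma 4.1.** *In every execution of Algorithm 2, the following hold.*

1. *Every requested hint exists, every call reads only readable registers, no hint enters two batches, and $0\le u_v\le1$.*
2. *For each depth $e$, we have $\sum_{v:\,e(v)=e}s_v\le n$. For each $e\ge1$, there are at most $2nR$ invocations of depth $e$. The number of calls is at most*
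$$Q:=(K+2)(L+2nRD)+L+n.$$
3. *If $u_v<1$, then $2^{\kappa_v}<2s_v$.*

Part 3 says that giving up at a late level requires many expulsions. Combining it with Lemma 3.3 gives our main estimate.

**Theorem 4.2.** *Fix a dealer-model adversary and an honest party $h$. With probability at least $1-2nQe^{-\Lambda}$, every pair $p\ni h$ that is active at the end of Algorithm 2 satisfies*
$$|Y_p-Z|\le w:=\frac{400\,n\Lambda}{\sqrt R}+3\sqrt{nR\Lambda}.$$

The first term bounds the adversary's gain from cancellations, and the second bounds the accumulated noise. We prove both results in Appendix D.

## 5 Agreeing on a Coin Without Knowing Who Is Honest

Theorem 4.2 says nothing about pairs of corrupted parties. The adversary may know their hints in advance and can steer their estimates. Such pairs can be the overwhelming majority, so the theorem does not control a mean or median of the $Y_p$. However, any two rows of the symmetric matrix $(Y_{\{i,j\}})$ share an entry, and this is enough. With $A$ the final active set, define
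$$Y^*:=\min_{i\in A}\max_{j\in A}Y_{\{i,j\}}.$$

**Lemma 5.1.** *If some $h\in A$ satisfies $|Y_{\{h,j\}}-Z|\le w$ for all $j\in A$, then $|Y^*-Z|\le w$.*

Our protocol runs Algorithm 2, then outputs $1$ if $Y^*>0$ and $-1$ otherwise. With high probability, the output equals the sign of $Z$ unless $|Z|\le w$.

**Theorem 5.2.** *Under Assumption 2.2, there is a constant $C$ such that, for all $n,r\ge2$, there is a polynomial-time $n$-party coin-flipping protocol with at most $r$ rounds and bias at most*
$$C\,\frac{n^{3/4}\log^{5/4}r}{\sqrt r}$$
*against up to $n-1$ malicious parties.*

We prove both results in Appendix E. Solving for $r$ gives the following corollary, to be compared with the $\Theta(n^2/\beta^2)$ rounds of the majority protocol.

**Corollary 5.3.** *Under Assumption 2.2, any inverse-polynomial or constant bias $\beta\in(0,1/2)$ is achievable in $O\big(n^{3/2}\beta^{-2}\log^{5/2}(n/\beta)\big)$ rounds.*

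## 6 Conclusion

We showed that the majority protocol is suboptimal by a polynomial factor for many parties, even when only one of them is honest. Noise reduction ties the adversary's knowledge of a coin to the cost of cancelling it. Pairwise estimates then protect the unknown honest party using only polynomially many committees.

Our result has limitations. It does not determine the optimal dependence on $n$, since a factor of about $n^{3/4}$ separates it from the lower bound of Beimel et al. [2018]. The logarithmic factors erase the improvement when $n=O(\log^5r)$. Finally, majority needs only one-way functions, while we use general secure computation. It would be interesting to know whether the stronger assumption is necessary.

## A Background on Martingale Concentration

We use one standard inequality; see Howard et al. [2020] for a general treatment.

**Lemma A.1.** *Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be a filtration. Let $x_j$ be a $\mathcal G_{j+1}$-measurable sign and $c_j$ a $\mathcal G_j$-measurable real number. Suppose that $\sum_jc_j^2\le V$ always, for a constant $V>0$. Then*
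$$\mathbb P\Big(\exists J:\ \Big|\sum_{j\le J}c_j\big(x_j-\mathbb E[x_j\mid\mathcal G_j]\big)\Big|\ge\sqrt{2V\Lambda}\Big)\le2e^{-\Lambda}.$$

*Proof.* Let $M_J$ be the sum. By Hoeffding's lemma, $\exp(\theta M_J-\frac{\theta^2}{2}\sum_{j\le J}c_j^2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take $\theta=\pm\sqrt{2\Lambda/V}$. ∎

## B Proofs From Section 2

**Proof of Proposition 2.4.** Each call is implemented by one secure evaluation among the active parties. To create a register, the evaluated function XOR-shares its content among the holders and commits to each share. It uses the statistically binding scheme of Naor [1991], generating both messages of that scheme itself. All active parties receive the commitments, and each holder receives its own share and opening.

To read registers, the function has their commitments hard-wired and takes the openings as inputs. If some opening is invalid, it outputs only the identity of the first offender, and the parties treat this as an abort. The honest parties always agree on the public history, including the commitments, and so agree on the next function.

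By sequential composition [Canetti, 2000], we may replace the evaluations by ideal ones at negligible cost. Given an adversary $\mathcal A$ against the resulting protocol, define a dealer-model adversary that runs $\mathcal A$ and handles each call as follows.

If $\mathcal A$ supplies an invalid opening, it is given the offender's identity. The dealer call is then aborted in the name of whichever party the honest parties would expel. Otherwise, by binding, the supplied shares are correct except with negligible probability, and $\mathcal A$ is given:

- the published values;
- a committed random sharing of each new register whose holders are all corrupted;
- for every other new register, committed uniform shares for its corrupted holders, and commitments to zero for its honest holders.

The abort decision of $\mathcal A$ is forwarded to the dealer.

Any proper subset of XOR shares is uniform and independent of the secret. The two experiments therefore differ only in the contents of the honest parties' commitments, whose openings $\mathcal A$ never sees. A hybrid argument over these polynomially many commitments shows that the output distributions differ negligibly. ∎

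## C Proofs From Section 3

**Proof of Lemma 3.1.** Give each party a random word of length $2s\Lambda$ over an alphabet of size $12s$. Two words agree in at least $\Lambda$ positions with probability at most
$$\binom{2s\Lambda}{\Lambda}(12s)^{-\Lambda}\le(e/6)^\Lambda<2^{-\Lambda}\le n^{-2}.$$
So there is a choice in which any two words agree in fewer than $\Lambda$ positions. The method of conditional expectations finds one in polynomial time, since each conditional failure probability is a binomial tail.

For every position and every ordered choice of two symbols, list the set of parties whose word has one of those symbols in that position. This gives $2s\Lambda(12s)^2=288s^3\Lambda$ sets.

Given $p$ and $S$, there are at most $2s(\Lambda-1)$ positions in which a member of $S$ agrees with a member of $p$. Choose any other position, and the symbols that the members of $p$ have there. The corresponding set contains $p$ and avoids $S$. ∎

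**Proof of Lemma 3.3.** Given $x$, a level-$j$ hint takes the value $b$ with probability
$$\frac{1+a_jxb}{2}=\frac{e^{\alpha_jxb}}{2\cosh\alpha_j}.$$
The likelihood of the observer's record is the product of these terms over the hints shown, times factors for the observer's own choices. Those factors, including the ones for stopping, do not depend on $x$. The likelihood is therefore proportional to $e^{x\ell_\tau}$. The prior is proportional to $e^{x\operatorname{artanh}m}$, so Bayes' rule gives the identity in part 1. The inequality follows from $|\tanh(y+y')|\le|\tanh y|+|\tanh y'|$.

For part 2, note that $a_j\le1/2$, so $a_j\le\alpha_j\le1.1a_j$. Hence
$$V_k\le\sum_{j\le k}288\cdot8^j\Lambda\cdot\frac{4.84}{2^jR}\le1860\cdot\frac{4^k\Lambda}{R}.$$
Given $x$, the variable $\ell_k$ is a weighted sum of independent signs. Its squared weights sum to $V_k$, and its mean is at most $V_k$ in absolute value. By Lemma A.1, $|\ell_k|\le V_k+\sqrt{2V_k\Lambda}$ except with probability $2e^{-\Lambda}$. In that case, since $\min\{1,V_k\}\le\sqrt{V_k}$ and $\Lambda\ge2$,
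$$\min\{1,|\ell_k|\}\le\sqrt{V_k}\,(1+\sqrt{2\Lambda})\le2.2\sqrt{V_k\Lambda}\le97\cdot2^k\Lambda/\sqrt R.$$
A union bound over $k$ finishes the proof. ∎

## D Proofs From Section 4

**Proof of Lemma 4.1.** *Part 1.* An invocation reads its batch only in Steps 2 and 3, and leaves these steps at the first abort. Throughout them $A=A_0$, so the batch remains readable.

In Step 4(b), we have $k<\kappa$, so level $k$ was delivered. Also $|S|\le2^k$, so $T_p$ exists by Lemma 3.1. The holders $T_p\cap A_0$ avoid $S$ and are therefore active.

Within one loop, $k$ never decreases. So at the start of an iteration at level $k$, the quantity $1-u$ is a positive integer multiple of $1/R_k$. It follows that $u$ never exceeds $1$ and that $i\le R_k$. Different iterations use different indices $(k,i)$, so no hint enters two batches.

*Part 2.* Invocations of equal depth run during disjoint time intervals, so their values of $s_v$ sum to at most $n$. If the last child of $v$ uses level $k$, then every child of $v$ advances $u$ by at least $1/R_k$. Thus $v$ has at most $R_k=2^kR\le2s_vR$ children. Summing over the invocations of one depth gives at most $2nR$ invocations of the next.

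There are therefore at most $L+2nRD$ invocations, each making at most $K+2$ calls of its own. Step 1(a) of Algorithm 2 adds at most $L+n$ calls.

*Part 3.* If $u_v<1$, the loop exited in Step 4(a) with $|S|=s_v$. Hence $\kappa_v\le\lceil\log_2s_v\rceil$. ∎

**Proof of Theorem 4.2.** Fix a pair $p\ni h$. We consider only invocations that begin while $p$ is active. We never condition on $p$ surviving, and use its survival only in the deterministic identity (1) below.

Let $x_v$ be the sign assigned to $p$ in the batch of $v$. If $p$ is active when $v$ returns, let $y_v$ be the estimate returned for $p$. Set $m_v:=0$ if $v$ is a root. If $x_v$ is a level-$k$ hint dealt by the parent $v'$ of $v$, set $m_v:=a_kx_{v'}$. In either case $|m_v|\le2/R$.

**Step 1: decomposing the error.** Suppose $p$ survives to the end. If $v$ is interrupted and $c$ ranges over its children, then $y_v=\frac12\sum_cy_c$ and $\frac12\sum_cm_c=u_vx_v$. Therefore
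$$y_v-x_v=\tfrac12\sum_c(y_c-x_c)+\tfrac12\sum_c(x_c-m_c)-(1-u_v)x_v.$$
If $v$ is not interrupted, both sides are zero. Multiplying by $2^{-e(v)}$ and summing over $v$ gives
$$Y_p-Z=N-\sum_{e=0}^D2^{-e}G_e,\tag{1}$$
where
$$N:=\sum_{v:\,e(v)\ge1}2^{-e(v)}(x_v-m_v),\qquad G_e:=\sum_{v:\,e(v)=e}(1-u_v)x_v.$$
The variables $N$ and $G_e$ are defined whether or not $p$ survives, and we bound them unconditionally.

**Step 2: each sign is fresh when its invocation begins.** By the *history* we mean the adversary's coins and view, together with all signs drawn by all calls so far, completed or aborted. Call a hint *dormant* if all of the following hold:

- a completed call stored it with $h$ among its holders;
- it has not yet entered a batch;
- the invocation that dealt it has not returned.

Let $\mathcal H_v$ be the history when $v$ begins, omitting the values of $x_v$ and of the dormant hints.

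Every omitted register has $h$ as a holder, so the adversary has not been shown it. No call has read it either. We may therefore postpone drawing these values until this moment without changing the distribution of the execution. The choice of which register is $x_v$ depends only on the public history, and the parent's sign, if there is a parent, is included in $\mathcal H_v$. Consequently,
$$\mathbb E[x_v\mid\mathcal H_v]=m_v.\tag{2}$$
If $v''$ begins after $v$ begins, then $\mathcal H_{v''}$ contains both $\mathcal H_v$ and $x_v$.

**Step 3: the noise term.** List the non-root invocations in order of their starting times, padding the list with zero coefficients. The coefficient $2^{-e(v)}$ is determined by $\mathcal H_v$. By Lemma 4.1, the squared coefficients sum to at most $2nR\sum_{e\ge1}4^{-e}=2nR/3$. By (2) and Lemma A.1, except with probability $2e^{-\Lambda}$,
$$|N|\le\sqrt{4nR\Lambda/3}.\tag{3}$$

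**Step 4: charging leakage to expelled parties.** Let $e(v)<D$. Let $\mathcal H_v^+$ be the history just after $v$ returns, again omitting $x_v$ and the dormant hints. It includes every hint that $v$ dealt, and it determines $u_v$. If $v$ called $\mathsf{Publish}$, it also determines $x_v$, through the adversary's view. Put $\mu_v:=\mathbb E[x_v\mid\mathcal H_v^+]$.

Imagine that the hints about $x_v$ at all $K+1$ levels are drawn when $v$ begins, and enter the history as the corresponding calls are made. Call $v$ *good* if they satisfy part 2 of Lemma 3.3. Given $\mathcal H_v$, this fails with probability at most $2(K+1)e^{-\Lambda}$. We claim that every good $v$ satisfies
$$(1-u_v)|\mu_v|\le200\,s_v\Lambda/\sqrt R.\tag{4}$$
This is clear if $u_v=1$. Otherwise $2^{\kappa_v}<2s_v$ by Lemma 4.1, and there are two cases.

- If $\kappa_v=K+1$, then $s_v>2^K\ge\sqrt R$, and (4) follows from $|\mu_v|\le1$.
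- If $\kappa_v\le K$, then $\mathsf{Deal}_{\kappa_v}$ was aborted and $v$ never called $\mathsf{Publish}$. Given $\mathcal H_v$, everything that happens in $v$ and its descendants depends on $x_v$ only through its hints at levels $0,\dots,\kappa_v$. By (2), part 1 of Lemma 3.3 applies conditionally on $\mathcal H_v$, with $m=m_v$ and $\tau=\kappa_v$. Hence
$$|\mu_v|\le\frac2R+97\cdot2^{\kappa_v}\frac{\Lambda}{\sqrt R}\le\frac{200\,s_v\Lambda}{\sqrt R}.$$

**Step 5: the cancelled signs.** Fix $e<D$ and write
$$G_e=\sum_{v:\,e(v)=e}(1-u_v)\mu_v+\sum_{v:\,e(v)=e}(1-u_v)(x_v-\mu_v).$$
If all invocations are good, the first sum is at most $200n\Lambda/\sqrt R$ in absolute value, by (4) and Lemma 4.1.

For the second sum, note that invocations of depth $e$ run one after another. Their histories $\mathcal H_v^+$ thus form a filtration, and each $x_v$ is determined by the next of them. The coefficient $1-u_v$ lies in $[0,1]$ and is determined by $\mathcal H_v^+$. It is nonzero only if $s_v\ge1$, which happens for at most $n$ of these invocations. By Lemma A.1, the second sum is at most $\sqrt{2n\Lambda}$ in absolute value, except with probability $2e^{-\Lambda}$. Outside these exceptional events,
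$$|G_e|\le200\,n\Lambda/\sqrt R+\sqrt{2n\Lambda}\qquad(e<D).\tag{5}$$
At the last depth, at most $n$ terms are nonzero, so $2^{-D}|G_D|\le1$ always.

**Step 6: combining the bounds.** The exceptional events for the pair $p$ have total probability at most
$$2e^{-\Lambda}\big(1+D+(K+1)(L+2nRD)\big)\le2Qe^{-\Lambda}.$$
Outside them, if $p$ survives, then (1), (3) and (5) give
$$|Y_p-Z|\le\sqrt{4nR\Lambda/3}+\frac{400\,n\Lambda}{\sqrt R}+2\sqrt{2n\Lambda}+1\le w,$$
where we used $R\ge4$ and $nR\Lambda\ge16$. A union bound over the $n$ pairs containing $h$ completes the proof. ∎

## E Proofs From Section 5

**Proof of Lemma 5.1.** Taking $i=h$ gives $Y^*\le\max_jY_{\{h,j\}}\le Z+w$. For every $i\in A$, taking $j=h$ gives $\max_jY_{\{i,j\}}\ge Y_{\{i,h\}}\ge Z-w$. ∎

**Proof of Theorem 5.2.** Set $\Lambda:=\lceil3\log_2r\rceil$, and let $C_0$ be a sufficiently large constant depending only on $\rho$.

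If $r<C_0n^{3/2}\Lambda^{5/2}$, the claimed bound exceeds $1/2$ once $C$ is large enough. It is then met by letting one party broadcast a random sign, with a default value if it fails to do so.

Otherwise $n\le r$, so $\Lambda\ge2\log_2n$. Let $R$ be the least power of two that is at least $\max\{4,\sqrt{n\Lambda}\}$. Then
$$R=\Theta(\sqrt{n\Lambda}),\qquad K,D=O(\Lambda),\qquad w=O\big((n\Lambda)^{3/4}\big),\qquad Q=(K+3)L+O(n^{3/2}\Lambda^{5/2}).$$
Let $L$ be the largest odd integer with $\rho Q\le r$. For large enough $C_0$, we have $L=\Omega(r/\Lambda)$.

A batch has at most $n^2$ distinct registers. Each has at most $\sum_k|\mathcal F_k|R_k=O(R^3\Lambda)$ hints, so every call runs in polynomial time.

In the dealer model, the output is a function of the public history, so the honest parties agree on it. If no call aborts, then $Y^*=Z$, whose sign is uniform because $L$ is odd.

Now fix any dealer-model adversary. By Theorem 4.2 and Lemma 5.1, $|Y^*-Z|\le w$ except with probability $2nQe^{-\Lambda}\le2/r$. The variable $Z$ is a sum of $L$ independent uniform signs. It takes at most $w+1$ values in $[-w,w]$, each with probability at most $1/\sqrt L$. Therefore
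$$\Big|\mathbb P(\mathsf{out}=1)-\tfrac12\Big|\le\mathbb P(\mathsf{out}\ne\operatorname{sign}Z)\le\frac{w+1}{\sqrt L}+\frac2r=O\!\left(\frac{n^{3/4}\Lambda^{5/4}}{\sqrt r}\right).$$
Proposition 2.4 turns this into a protocol with at most $\rho Q\le r$ rounds and the same bias, up to a negligible term. ∎
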